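\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Spread Schedules and the Delay Region of Wireless Scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The capacity region of a wireless network tells us which arrival rates can be served, but not how long packets must wait. We characterize the achievable mean delays, link by link, for single-hop networks with arbitrary interference constraints and independent Poisson arrivals. The criterion is static: some random schedule with the required service rates must be \emph{spread}, which is an explicit upper bound on the probability that each set of links is active together. The criterion is necessary and sufficient up to a fraction $\epsilon$ of the load and a factor that is polynomial in $1/\epsilon$ and in the logarithm of the link's own delay. Neither loss depends on the number of links. The scheduler that attains the bound is causal and drops no packets. It is centralized, knows the rates, and need not be computationally efficient. As a consequence, the fugacities of CSMA bound the optimal delay whatever the mixing time of the Glauber dynamics.
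\end{abstract}

\section{Introduction}

Interference restricts the sets of wireless links that can transmit together, and a scheduler has to pick one such set in every slot. Its quality is measured by throughput and by delay. Throughput is well understood. Tassiulas and Ephremides \cite{TE} showed that, apart from boundary cases, a rate vector can be served exactly when it is the mean of some random schedule. This replaces a question about all dynamic policies by a question about one probability distribution. The purpose of this paper is to do the same for delay.

Our starting point is the analysis of CSMA (Carrier Sense Multiple Access) by Jiang, Leconte, Ni, Srikant and Walrand \cite{JLNSW}. CSMA generates schedules by Glauber dynamics, whose stationary distribution has a product form with one \emph{fugacity} per link \cite{JW}. The argument of \cite{JLNSW} has two parts. At low load the required fugacities are small. Small fugacities then give fast mixing, and hence short queues. For $n$ links with at most $\Delta$ neighbors each, the mean queue length is $O(\log n)$ per link below a fraction $1/\Delta$ of capacity. For a wireless LAN the mixing time is $O(n)$ at every load below one.

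These results leave open whether a large delay is the fault of the algorithm or of the network. In a wireless LAN a central scheduler has bounded delay, so the factor $n$ comes from the algorithm. In other networks a packet can be sent efficiently only together with particular other packets, and every scheduler must wait for them to arrive. We show that a generalization of the fugacity bound decides between these cases, and that mixing plays no role.

Throughout, traffic is single-hop, packets have unit size, and arrivals are independent Poisson processes. Our contributions are the following.
\begin{itemize}
\item We define $\mathbf K$-spread random schedules, with one parameter $K_v$ per link. If any scheduler has mean delays $D_v$, even one that knows the future, then a fraction $1-\epsilon$ of the load is carried by a spread schedule with $K_v=8D_v/\epsilon$.

\item Conversely, at a fraction $1-\epsilon$ of the rates of a $\mathbf K$-spread schedule, a causal scheduler gives every link $v$ mean delay $O(\epsilon^{-22}K_v\log^{15}(2K_v))$. The implied constant is absolute. In particular, the bound for one link does not depend on the parameters of the others.

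\item We show that product-form distributions are spread, with $K_v$ equal to the ratio of fugacity to service rate. Together with a theorem of Kahn and Kayll, this gives delay independent of the network size under primary interference, on every topology and at every fixed load below capacity.
\end{itemize}

Our scheduler is centralized and knows the rates. We make no claim about its complexity, and efficient low-delay scheduling of general networks is ruled out under standard hardness assumptions \cite{STT}.

Earlier delay bounds concern particular algorithms or particular networks. Maximal scheduling has bounded delay in a fraction of the capacity region \cite{Neely}, and a modified CSMA has bounded delay on graphs of polynomial growth \cite{SS}. Input-queued switches have been studied in detail \cite{NMC,AW}, with a much better dependence on the load than ours. For general interference there are upper bounds in terms of chromatic numbers \cite{Kar} and lower bounds from bottleneck sets of links \cite{GS}. Closest in aim is the work of Shah, Walton and Zhong \cite{SWZ}. They emulate a fluid policy in any switched network and obtain the optimal heavy-traffic scaling for a class of networks, with an additive term that grows with the network size. We know of no earlier upper and lower bounds on the mean delays that nearly match for every network and every link.

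Spread distributions were introduced by Talagrand \cite{Tal}. A sufficiently dense random set contains most of a sample from a spread distribution \cite{ALWZ,FKNP}; see \cite{DG} for unequal densities. This lets us find \emph{one} good schedule among independent waiting packets. The difficulty in a queue is that the packets left behind are no longer independent, and all of them must eventually be served. Our main idea is to choose schedules by a monotone rule, after which exact independence can be restored merely by admitting new arrivals.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:region} states the two main theorems. The scheduler is constructed and analyzed in Section~\ref{sec:proof}. Section~\ref{sec:special} treats special interference structures, and Section~\ref{sec:conc} concludes.

\section{Scheduling Model and Spread Schedules}\label{sec:model}

Let $V$ be a finite set of links and $\Omega$ the family of feasible schedules. We assume only that $\Omega$ contains the singletons and is closed under taking subsets. The independent sets of an interference graph are one example. Let $\Lambda$ be the convex hull of the indicator vectors of $\Omega$.

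The queues start empty. Packets arrive at link $v$ as a Poisson process of rate $\nu_v>0$, independently across links. At each time $t=1,2,\dots$ the scheduler picks a member of $\Omega$, and each link in it may send one waiting packet during \emph{slot} $t$, the interval $(t,t+1]$. Schedulers may be randomized. A scheduler is \emph{causal} if it uses no information about future arrivals.

Let $Q_v(t)$ count the packets of link $v$ that are waiting or being sent. Following Little's law, the \emph{mean delay} of the link is
\[
D_v=\limsup_{H\to\infty}\frac1{\nu_vH}\int_0^H E[Q_v(t)]\,dt .
\]
For a vector $\mathbf x$ we write $x^S=\prod_{v\in S}x_v$. For $\mathbf K\in[1,\infty)^V$ we write $K(S)=\min_{v\in S}K_v$.

\begin{definition}
A random schedule $\sigma\in\Omega$ with service rates $s_v=\Pr(v\in\sigma)$ is \emph{$\mathbf K$-spread} if, for every nonempty $S\subseteq V$,
\begin{equation}\label{eq:spread}
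\Pr(S\subseteq\sigma)\le\frac1{K(S)}\prod_{v\in S}K_vs_v .
\end{equation}
The set of rate vectors of such schedules is denoted by $\Lambda(\mathbf K)$.
\end{definition}

The right side of (\ref{eq:spread}) is roughly the rate at which packets of all the links in $S$ meet, if those of link $v$ stay for $K_v$ slots. The factor $1/K(S)$ is absent from the usual definition of spread. The region $\Lambda(\mathbf K)$ grows with $\mathbf K$. It is also closed under decreasing the rates, since we may \emph{thin} a schedule by deleting its links independently.

\section{The Delay Region}\label{sec:region}

\subsection{A Necessary Condition for Low Delay}

\begin{theorem}\label{thm:lower}
Let $0<\epsilon\le1/2$ and $\mathbf d\in[1,\infty)^V$. Suppose that some scheduler, causal or not, has the following property for every $v$: of the packets arriving at $v$ during $[0,H]$, an expected number at least $(1-\epsilon-o(1))\nu_vH$ have delay at most $d_v$. Then
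\[
(1-\epsilon)\bnu\in\Lambda(8\mathbf d).
\]
In particular, if finite mean delays $\mathbf D$ are achievable at $\bnu$, then $(1-\epsilon)\bnu\in\Lambda(8\mathbf D/\epsilon)$.
\end{theorem}

\begin{IEEEproof}
Call the packets in the hypothesis timely. Choose a slot uniformly among the first $\lceil H+\max_vd_v\rceil$, and let $\sigma_H$ be the set of links that send a timely packet in it. Then $\Pr(v\in\sigma_H)\ge(1-\epsilon)\nu_v-o(1)$.

Let $|S|\ge2$ and let $v\in S$ have the smallest $d_v$. Consider a slot in which every link of $S$ sends a timely packet, and let $x$ be the arrival time of the packet of $v$. Every other $u\in S$ has an arrival in $[x-d_u,x+d_u]$. Different slots use different packets of $v$, so independence of the links gives
\[
\Pr(S\subseteq\sigma_H)\le\nu_v\prod_{u\in S\setminus v}2d_u\nu_u .
\]
Take a subsequential limit in distribution and thin it to the rates $\mathbf s=(1-\epsilon)\bnu$. Since $\bnu\le2\mathbf s$ and $2^{2|S|-1}\le8^{|S|-1}$, we obtain (\ref{eq:spread}) with $\mathbf K=8\mathbf d$. For $|S|=1$, (\ref{eq:spread}) is an identity.

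Finally, each packet that arrives by time $H$ and has delay above $d_v$ contributes at least $d_v$ to $\int_0^{H+d_v}Q_v(t)\,dt$. Hence the hypothesis holds with $d_v=D_v/\epsilon$.
\end{IEEEproof}

\subsection{The Condition Is Sufficient}

The main theorem is the converse. It is proved in Section~\ref{sec:proof}.

\begin{theorem}\label{thm:upper}
There is an absolute constant $c$ with the following property. If $0<\epsilon\le1/2$ and $\bnu\in(1-\epsilon)\Lambda(\mathbf K)$, then some causal scheduler satisfies, for every link $v$,
\begin{equation}\label{eq:main}
D_v\le\sup_{t}\frac{E[Q_v(t)]}{\nu_v}\le c\,\epsilon^{-22}K_v\log^{15}(2K_v).
\end{equation}
\end{theorem}

We have not optimized the exponents. The two theorems have the following immediate consequences.

\begin{corollary}
For any family of networks with rate vectors $\bnu$, the following are equivalent.
\begin{itemize}
\item[(a)] For each $\rho<1$, the rates $\rho\bnu$ can be served causally with all mean delays bounded uniformly over the family.
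\item[(b)] For each $\rho<1$, there is a number $K$ such that $\rho\bnu\in\Lambda(K\one)$ throughout the family.
\end{itemize}
\end{corollary}

\begin{corollary}
Let $0<\epsilon\le1/2$. Suppose that a scheduler which knows all future arrivals meets deadlines $d_v$ for a fraction $1-\epsilon$ of each link's packets, in the sense of Theorem~\ref{thm:lower}. Then at rates $(1-\epsilon)^2\bnu$ a causal scheduler that drops nothing has $D_v=O(\epsilon^{-22}d_v\log^{15}(2d_v))$ for all $v$.
\end{corollary}

\begin{remark}
Delays can be traded between links. Take three groups of $N$ links, each indexed by $\mathbb Z_N$. Let the maximal schedules be the triples $(x,y,z)$ with $x+y+z=0$, and let all rates be $\rho/N$ for a fixed $\rho\in(2/3,1)$. Suppose that the groups have delay bounds $D^{(1)}\le D^{(2)}\le D^{(3)}$.

A random schedule of mean size $2+\delta$ is a full triple with probability at least $\delta$, so some triple has probability at least $\delta/N^2$. Theorem~\ref{thm:lower} therefore forces $D^{(2)}D^{(3)}$ to be at least of order $N$. Conversely, the uniform triple is $\mathbf D$-spread whenever $D^{(2)}D^{(3)}\ge N$. Up to the factor in (\ref{eq:main}), both $(1,1,N)$ and $(1,\sqrt N,\sqrt N)$ are thus achievable.
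\end{remark}

\section{Proof of the Delay Bound}\label{sec:proof}

The scheduler keeps a \emph{pool} of packets whose distribution is exactly a product measure at every step. It serves a schedule from the pool and repairs the distribution by admitting arrivals. We first construct this step, and then show that it admits the arrivals of each link at a steady enough pace.

\subsection{Preliminaries}

Let $P_q$ be the law of a random set that contains each $v$ independently with probability $q_v\in(0,1)$. A function $f$ of independent coordinates has an orthogonal (Efron--Stein) decomposition $f=\sum_Af^{=A}$, and we put $f^{=d}=\sum_{|A|=d}f^{=A}$. All norms are $L^2$ norms. The next two lemmas are proved in the Appendix.

\begin{lemma}\label{lem:cover}
Let $0<\eta\le1/2$ and $C=12\eta^{-3}$. Suppose that $\Pr(S\subseteq\sigma)\le C^{-|S|}q^S$ for all $S$. Then $\sigma$ can be coupled with $W\sim P_q$ so that, for every $v$,
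\[
\Pr(v\in\sigma\cap W)\ge(1-2\eta)\Pr(v\in\sigma).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
There is an absolute constant $c_0$ with the following property. Let $W\sim P_q$, let $f(W)\in[0,1]$, and let $0<\beta\le1$. Suppose that $E[f\mid W\cap S]\le4^{|S|}\beta$ for every $S$, including the empty set. If $M\ge c_0\log(2/\beta)$, then
\[
\sum_{d\ge0}M^{-d}\|f^{=d}\|^2\le40\,\beta\,E[f].
\]
\end{lemma}

Let $\sigma$ be a $\mathbf K$-spread schedule with rates $\mathbf s=\bnu/(1-\epsilon)$. Put $b=\lceil12/\epsilon\rceil$ and $\eta=1/b$, so that
\begin{equation}\label{eq:slack}
s_v/2\le\nu_v\le(1-12\eta)s_v .
\end{equation}
At the cost of a factor two, we may assume that each $K_v$ equals $2^i$ for an integer $i\ge1$, called the \emph{class} of $v$. Set
\[
C=12\eta^{-3},\qquad q_v=CK_vs_v .
\]
We may also assume that $q_v\le\eta$. To arrange this, replace each link by many mutually conflicting copies and send each arrival to a uniformly chosen copy. Let each link of $\sigma$ use an independent uniform copy as well. This preserves (\ref{eq:spread}), and (\ref{eq:main}) for the copies implies (\ref{eq:main}) for the link.

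\subsection{Serving a Random Set and Restoring It}

\begin{lemma}\label{lem:rule}
There is a randomized rule $\kappa(\cdot\mid W)$ that selects a schedule $J\subseteq W$ and has the following properties for $W\sim P_q$.
\begin{itemize}
\item[(a)] $(1-2\eta)s_v\le\Pr(v\in J)\le s_v$.
\item[(b)] $\kappa(I\mid W_1)\ge\kappa(I\mid W_2)$ whenever $I\subseteq W_1\subseteq W_2$.
\item[(c)] $\Pr(R\subseteq W\mid J,W\cap A)\le q^{R\setminus J}$ if $R\cap A=\emptyset$.
\item[(d)] $\Pr(v\in J,\,A\subseteq W)\le2^{|A|}q_vq^A/K(A\cup v)$ if $v\notin A$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
Lemma~\ref{lem:cover} gives a pair $(J,W)$ with $J=\sigma\cap W\in\Omega$. It satisfies (a) and
\begin{equation}\label{eq:Jspread}
\Pr(S\subseteq J)\le q^S/K(S).
\end{equation}
Among all couplings with the same two marginal laws and with $J\subseteq W$, take one that minimizes $\sum_WP_q(W)\sum_I\kappa(I\mid W)^2$.

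Suppose that (b) fails for $I,W_1,W_2$. Since both conditional laws sum to one, some $I'$ has $\kappa(I'\mid W_1)>\kappa(I'\mid W_2)$, and then $I'\subseteq W_1\subseteq W_2$. Move a small probability mass from $(I,W_2)$ to $(I,W_1)$, and the same mass from $(I',W_1)$ to $(I',W_2)$. The marginals are unchanged and the objective decreases, a contradiction.

By (b), a link $u\notin J$ belongs to $W$ with probability at most $q_u$, given $J$ and all other coordinates of $W$. The chain rule gives (c). By (c), the probability in (d) is at most $\sum_{A'\subseteq A}\Pr(A'\cup v\subseteq J)\,q^{A\setminus A'}$. Now apply (\ref{eq:Jspread}).
\end{IEEEproof}

By (c), the leftover $L=W\setminus J$ is nowhere denser than $P_q$, so we can restore $P_q$ by additions alone. Fix any order on $V$, and let $W_{<v}$ be the part of $W$ before $v$. Define
\[
p_v=\Pr(v\in L\mid J,W_{<v}),\qquad
Y_v=\frac{q_v-p_v}{1-p_v}\,\one\{v\notin L\}.
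\]
Both numbers lie in $[0,q_v]$. Given $(W,J)$, add each $v$ to $L$ independently with probability $Y_v$, and call the result $W'$.

\begin{lemma}\label{lem:refill}
We have $W'\sim P_q$ and $E[Y_v]=\Pr(v\in J)$. Moreover, for every $S\subseteq V$,
\begin{equation}\label{eq:global}
E[Y_v\mid W\cap S]\le2\cdot4^{|S|}q_v/K(S\cup v).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $J$, $W_{<v}$ and the additions before $v$, the link $v$ lies in $W'$ with probability $p_v+(q_v-p_v)=q_v$. These data determine $W'_{<v}$, so $W'\sim P_q$. Also $E[Y_v]=q_v-\Pr(v\in L)=\Pr(v\in J)$.

Let $S_1$ be the part of $S$ before $v$, and $S_2=S\setminus S_1$. For $R\subseteq S_2$ let $\mathcal A_R=\{S_1\subseteq W,\ R\subseteq J\}$. From $Y_v\le2(q_v-p_v)$ and Lemma~\ref{lem:rule}(c),
\begin{equation}\label{eq:split}
E[Y_v\one\{S\subseteq W\}]\le2\sum_{R\subseteq S_2}q^{S_2\setminus R}\,T_R,
\end{equation}
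where
\[
T_R=E[(q_v-p_v)\one_{\mathcal A_R}]=q_v\Pr(\mathcal A_R)-\Pr(\mathcal A_R,\,v\in L).
\]
Put $A=(S_1\cup R)\setminus v$. If $v\in R$, then $T_R\le q_v\Pr(v\in J,A\subseteq W)$.

If $v\notin R$, condition on $W\setminus v=w$. Only sets $w\supseteq A$ contribute. Define
\begin{align*}
a_0&=\Pr(R\subseteq J\mid W=w),\\
a_1&=\Pr(R\subseteq J,\ v\notin J\mid W=w\cup v),\\
a_2&=\Pr(R\subseteq J,\ v\in J\mid W=w\cup v),\\
a&=\Pr(v\in J\mid W=w\cup v).
\end{align*}
The contribution of $w$ to $T_R$ is $q_v(1-q_v)(a_0-a_1)+q_v^2a_2$. We have $a_2\le a$. By Lemma~\ref{lem:rule}(b) all terms of the following sum are nonnegative, so
\[
a_0-a_1\le\sum_{I\subseteq w}\big[\kappa(I\mid w)-\kappa(I\mid w\cup v)\big]=a.
\]
The contribution is thus at most $q_va$, and $T_R\le\Pr(v\in J,A\subseteq W)$.

In both cases Lemma~\ref{lem:rule}(d) gives $T_R\le2^{|S|}q_vq^{S_1\cup R}/K(S\cup v)$. So (\ref{eq:split}) is at most $2\cdot4^{|S|}q^Sq_v/K(S\cup v)$. Apply this bound to $S'\subseteq S$ and divide by $\Pr(W\cap S=S')\ge q^{S'}2^{-|S\setminus S'|}$ to obtain (\ref{eq:global}).
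\end{IEEEproof}

\subsection{The Scheduler}

For each $i\ge1$ let
\begin{align*}
\eta_i&=\frac{\eta}{2i^2},& N_i&=\big\lceil i(80C)^2\eta_i^{-4}\big\rceil,\\
M_i&=\lceil c_0i\rceil,& \gamma_i&=\frac{\eta}{8C\,2^iN_iM_i}.
\end{align*}
Then $\sum_i\eta_i\le\eta$, the sequence $2^i\gamma_i$ is nonincreasing, and $1/\gamma_i=O(2^ii^{10}\eta^{-14})$.

A link $v$ of class $i$ owns an array of \emph{bins} with $N_i$ rows and $M_i$ columns. A bin holds at most one packet, which may be a dummy. The pool state $B$ records which bins are full. Let $\Pi$ be the law under which the bins are independent and those of $v$ are full with probability $q_v$. Initially the pool contains only dummies and has law $\Pi$.

The coins that refill the pool are taken from the arrivals, in the manner of first-come first-served splitting algorithms \cite{BG}. Each link has a \emph{pointer} on the time axis, initially at $0$. To toss a coin with success probability $Y$, scan the arrivals of $v$ from the pointer over a window of length $-\log(1-Y)/\nu_v$. If a packet is found, stop there: the coin succeeds and that packet is admitted. If the scan reaches the present time, leave the pointer there and complete the window with a simulated Poisson process of dummies of rate $\nu_v$.

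The unscanned arrivals are always Poisson and independent of everything observed so far. Each coin therefore has the prescribed conditional law, wherever the pointers are.

\noindent\hrulefill\\
\textbf{One Step of a Stage}

\noindent\hrulefill
\begin{itemize}
\item[1.] \emph{Serve.} Choose one uniform row for each class and one uniform column for each link, all independently. This selects one bin per link. Let $W$ be the set of links whose selected bin is full. Draw $J\sim\kappa(\cdot\mid W)$ and send the packets in the selected bins of $J$.
\item[2.] \emph{Refill.} For each $v$, toss a coin with probability $Y_v$ as above. On success, put the admitted packet in the selected bin.
\item[3.] \emph{Reset.} Reset each bin of class $i$ independently with probability $\gamma_i$. Its packet, if any, is \emph{passed on}, and the bin receives a dummy with probability $q_v$.
\end{itemize}
\noindent\hrulefill\medskip

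By Lemma~\ref{lem:refill}, serving and refilling together preserve $\Pi$, and so does the reset. After a reset, the pool is independent of the set of bins that passed on a packet. By induction, the numbers of packets passed on are independent across links and steps. For link $v$ they are binomial with mean $N_iM_i\gamma_iq_v=\eta s_v/8\le\eta\nu_v/4$.

Stage $0$ receives the true arrivals and makes a step in every slot not divisible by $b$. A Bernoulli variable of mean $p\le1/2$ is dominated by a Poisson variable of mean $2p$. So, for each $t=0,1,\dots$, we can pad the packets of $v$ passed on at time $t$ with dummies to a Poisson number of mean $\eta\nu_v/2$. Release them at independent uniform times in $(t,t+1]$. Merge this Poisson stream with an independent Poisson stream of dummies of the same rate.

The merged stream has rate $\nu_v/b$. It is the input of stage $1$, which is a copy of stage $0$ slowed down by the factor $b$ and which treats all its inputs alike. Continue in this way. Stage $k$ uses the slots divisible by $b^k$ but not by $b^{k+1}$, so the stages never conflict. The resulting scheduler is causal.

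\subsection{The Pace of Admission}

Consider stage $0$, fix a link $v$ of class $j$, and write $s=s_v$. In a given step let $X=Y_v$ if the coin of $v$ fails, and $X=0$ otherwise. The pointer either advances by at least $X/\nu_v$ or reaches the present. Since $Y_v\le\eta$, we have $E[X\mid B]\ge(1-\eta)E[Y_v\mid B]$, where $B$ is the state before the step.

For a function $\psi$ of the pool, let $\psi_i$ be its conditional expectation under $\Pi$ given the bins of classes $i$ and higher. Thus $\psi_1=\psi$. Define
\[
h_i=\frac{80\,q_v2^{-i}}{\eta_i}\ \ (i\le j),\qquad h_i=h_j=\frac{80\,Cs}{\eta_j}\ \ (i>j).
\]
Note that $h_i\ge s$ for all $i$.

\begin{lemma}\label{lem:G}
There is a function $G$ with $0\le G(B)\le E[X\mid B]$ such that $G_i\le h_i$ for all $i$, and
\[
\Pi\big(G_k<(1-5\eta)s\big)\le2e^{-2k}\quad\text{for all }k\ge j.
\]
\end{lemma}

\begin{IEEEproof}
Let $g$ be the conditional expectation of $Y_v$ given the contents of the selected rows. Let $g_i$ be its conditional expectation given the selected rows of classes $i$ and higher.

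For $i\le j$, let $f$ be the conditional expectation of $Y_v/q_v$ given the part of $W$ in classes $i$ and higher. By (\ref{eq:global}), it satisfies the hypothesis of Lemma~\ref{lem:noise} with $\beta=2^{1-i}$. The function $g_i$ is the average of $q_vf$ over the choice of columns. Two independent choices agree at each of these links with probability at most $1/M_i$, independently across links. Hence
\[
E[g_i^2]\le q_v^2\sum_dM_i^{-d}\|f^{=d}\|^2\le80\,q_v2^{-i}E[g]=\eta_ih_iE[g].
\]
It follows that $E[g\one\{g_i>h_i\}]=E[g_i\one\{g_i>h_i\}]\le\eta_iE[g]$. Put
\[
\tilde g=(1-\eta)\,g\prod_{i\le j}\one\{g_i\le h_i\}.
\]
Since $E[g]\ge(1-2\eta)s$, we get $E[\tilde g]\ge(1-4\eta)s$. The conditional expectations satisfy $\tilde g_i\le h_i$ for $i\le j$, and therefore also for $i>j$. Let $G(B)$ be the average of $\tilde g$ over the choice of rows. It has the stated upper bounds.

Now let $i\ge j$ and condition on the bins of classes above $i$. Then $G_i$ is an average of $N_i$ independent variables, one per row of class $i$. They take values in $[0,h_j]$ and have mean $G_{i+1}$. Since $h_j\le80Cs/\eta_i$, Hoeffding's inequality gives
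\[
\Pi(G_i<G_{i+1}-\eta_is)\le\exp\Big(-\frac{2N_i\eta_i^4}{(80C)^2}\Big)\le e^{-2i}.
\]
Above the highest class, $G_i=E[\tilde g]$. A union bound over $i\ge k$ completes the proof.
\end{IEEEproof}

We know nothing about the mixing time of the serve-and-refill dynamics. The next lemma uses only that it preserves $\Pi$, together with the known spectrum of the reset. This is a version of the Feynman--Kac method for additive functionals \cite{KL}.

\begin{lemma}\label{lem:tail}
Let $r(m)$ be the probability that the sum of $X$ over $m$ consecutive steps is at most $(1-9\eta)ms$. Then
\[
\sum_{m\ge1}r(m)=O(\eta^{-21}j^{15}2^j).
\]
\end{lemma}

\begin{IEEEproof}
Fix $k\ge j$ and let $\mathcal B=\{G_k<(1-5\eta)s\}$. Put
\[
Z=X+s\one_{\mathcal B},\quad F=G+s\one_{\mathcal B},\quad\theta=\frac{\gamma_k\eta_k^2}{480\,Cs}.
\]
Then $Z\le2q_v$ and $F\le E[Z\mid B]$. Also $F_i\le2h_i$ for $i\le k$, and $F_k\ge(1-5\eta)s$ everywhere. Since $2^i\gamma_i$ and $\eta_i$ are nonincreasing,
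\begin{equation}\label{eq:theta}
2\theta q_v\le\eta,\qquad6\theta h_i/\eta_i\le\gamma_i\quad(i\le k).
\end{equation}

Let $\mathsf R$ be the transition operator of the reset on $L^2(\Pi)$. It is self-adjoint, and it multiplies the component on a set of bins by the product of their factors $1-\gamma_i$. Take any $\phi$, and let $\psi=\mathsf R\phi$ and $e_i=\|\psi_i-\psi_{i+1}\|^2$. The difference $\psi_i-\psi_{i+1}$ collects the components whose lowest class is $i$. As $(1-\gamma_i)^{-2}\ge1+2\gamma_i$,
\begin{equation}\label{eq:reset}
\|\phi\|^2\ge\|\psi\|^2+2\sum_{i<k}\gamma_ie_i .
\end{equation}
The inequality $x^2\ge(1-\eta_i)y^2-(x-y)^2/\eta_i$ gives, for $i<k$,
\[
E[\psi_i^2F_i]\ge(1-\eta_i)E[\psi_{i+1}^2F_{i+1}]-2h_ie_i/\eta_i .
\]
Iterate this, and use $\|\psi_k\|^2=\|\psi\|^2-\sum_{i<k}e_i$ and $s\le h_i$. We obtain
\[
E[\psi^2F]\ge(1-6\eta)s\|\psi\|^2-\sum_{i<k}3h_ie_i/\eta_i .
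\]
By (\ref{eq:theta}), $e^{-2\theta Z}\le1-2\theta(1-\eta)Z$. Put $\zeta=2\theta(1-7\eta)s\le1/2$. Then (\ref{eq:theta}) and (\ref{eq:reset}) yield
\begin{align}
E[\psi(B)^2e^{-2\theta Z}]&\le(1-\zeta)\|\psi\|^2+\sum_{i<k}\gamma_ie_i\nonumber\\
&\le(1-\zeta)\|\phi\|^2.\label{eq:contract}
\end{align}

Let $B'$ be the pool after serving and refilling, and define $\mathsf S\xi(B)=E[e^{-\theta Z}\xi(B')\mid B]$. Since $B'\sim\Pi$, the Cauchy--Schwarz inequality and (\ref{eq:contract}) give
\[
\langle\phi,\mathsf R\mathsf S\xi\rangle=E[\psi(B)e^{-\theta Z}\xi(B')]\le\sqrt{1-\zeta}\,\|\phi\|\,\|\xi\| .
\]
For the sum of $Z$ over $m$ steps, it follows that
\[
E\big[e^{-\theta\sum Z}\big]=\langle1,(\mathsf R\mathsf S)^m1\rangle\le e^{-\theta(1-7\eta)sm}.
\]
Thus $\sum Z\le(1-8\eta)ms$ has probability at most $e^{-\eta\theta sm}$. By stationarity, Lemma~\ref{lem:G} and Markov's inequality, the pool is in $\mathcal B$ at $\eta m$ or more of the steps with probability at most $2e^{-2k}/\eta$. Therefore
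\[
r(m)\le3e^{-2k}/\eta\quad\text{for }m\ge m_k:=\frac{2k}{\eta\theta s}.
\]
Here $m_k=O(2^kk^{15}\eta^{-20})$, and $k\ge j$ was arbitrary. So $\sum_mr(m)\le m_j+\sum_{k\ge j}3m_{k+1}e^{-2k}/\eta$, which has the stated order.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\ell(t)$ be the distance from the pointer of $v$ to the present after the decisions at time $t$. Set $X=0$ in the slots that stage $0$ skips. Then $\ell(t)\le[\ell(t-1)+1-X(t)/\nu_v]_+$, and so
\[
\ell(t)\le\max_{0\le m\le t}\,(m-\Sigma_m/\nu_v),
\]
where $\Sigma_m$ is the sum of $X$ over the last $m$ slots.

Let $\mathcal E_m=\{\Sigma_m\le\nu_vm/(1-\eta)\}$. If the maximum is positive and attained at $m^*$, then $\mathcal E_m$ holds for all integers $m\in[(1-\eta)m^*,m^*]$. There are at least $\eta m^*\ge\eta\ell(t)$ of these. Hence $E[\ell(t)]\le\eta^{-1}\sum_{1\le m\le t}\Pr(\mathcal E_m)$.

For $m\ge b$, the last $m$ slots contain $m'\ge(1-2\eta)m$ steps, and (\ref{eq:slack}) gives $\Pr(\mathcal E_m)\le r(m')$. Each $m'$ arises from at most two values of $m$. By Lemma~\ref{lem:tail},
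\[
E[\ell(t)]=O(\eta^{-22}j^{15}2^j).
\]
The expected number of unscanned packets at time $t$ is $\nu_vE[\ell(t)]$. The pool holds $N_jM_jq_v$ packets of $v$ on average. Between integer times, the packets newly arrived, being sent, or awaiting release add $O(\nu_v)$. So at all times stage $0$ holds, on average, at most
\[
\bar Q=O(\nu_v\eta^{-22}j^{15}2^j)
\]
packets of $v$. Every stage has the same law on its own time scale, and obeys the same bound.

It remains to count the true packets. Condition on the input of a stage $k\ge1$ and on all randomness used from that stage onward. Each input packet then came from the added stream of dummies with probability $1/2$. Trace the packets held by stage $k$ back through the stages, discarding dummies as they are identified. At each of the $k$ hand-overs, the set being traced is determined by the conditioning for that hand-over, so its expected size is at least halved. Stage $k$ therefore holds at most $2^{-k}\bar Q$ true packets of $v$ on average. Summing over $k$ gives $E[Q_v(t)]\le2\bar Q$, which is (\ref{eq:main}). \hfill$\blacksquare$

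\section{Special Interference Structures}\label{sec:special}

\subsection{Fugacities Bound the Optimal Delay}

Let $\pi(\sigma)\propto\lambda^\sigma$ be the product-form distribution on $\Omega$ with positive fugacities $\boldsymbol\lambda$, and let $\mathbf s$ be its service rates.

\begin{corollary}\label{cor:fug}
If $0<\epsilon\le1/2$ and $\bnu\le(1-\epsilon)\mathbf s$, then some causal scheduler satisfies (\ref{eq:main}) with $K_v=\lambda_v/s_v$.
\end{corollary}

\begin{IEEEproof}
Let $v\in S$. Deleting $S\setminus v$ maps the schedules containing $S$ injectively to schedules containing $v$, and it divides their weights by $\lambda^{S\setminus v}$. So $\Pr(S\subseteq\sigma)\le s_v\lambda^{S\setminus v}$, which implies (\ref{eq:spread}). Deleting $v$ shows in the same way that $s_v\le\lambda_v$, so $K_v\ge1$.
\end{IEEEproof}

For an interference graph, $s_v/\lambda_v$ is the stationary probability that $v$ and all its neighbors are silent. The corollary says that the optimal delay is not much larger than the reciprocal of this probability, however slowly the Glauber dynamics mixes. For a wireless LAN the ratio is $K_v=1/(1-\sum_us_u)$.

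\subsection{Primary Interference}

Under primary interference the links are the edges of a graph, and the schedules are its matchings.

\begin{corollary}
For every $\rho<1$ there is a constant $D(\rho)$ such that, on every graph, every $\bnu\in\rho\Lambda$ can be served causally with $D_v\le D(\rho)$ for all $v$.
\end{corollary}

\begin{IEEEproof}
We use a theorem of Kahn and Kayll \cite{KK}, as stated in \cite[Theorem 2.9]{IS}. For $0<\delta<1$ there is a constant $c(\delta)$ such that every multigraph with fractional chromatic index $\chi^*$ has a product-form distribution on matchings with all marginals $(1-\delta)/\chi^*$ and all fugacities at most $c(\delta)/\chi^*$.

Choose $\delta\le1/2$ with $(1-\delta)^3\ge\rho$, and a rational $\mathbf x\in\Lambda$ with $\bnu\le(1-\delta)^2\mathbf x$. Let $k$ be a common denominator of $\mathbf x$, and replace link $v$ by $kx_v$ parallel edges. Then $\chi^*\le k$. Merging the parallel edges again gives a product form with $s_v\ge(1-\delta)x_v$ and $\lambda_v/s_v\le2c(\delta)$. Apply Corollary~\ref{cor:fug}.
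\end{IEEEproof}

\subsection{Capacity Regions With Few Constraints per Link}

\begin{corollary}
Suppose that $\Lambda=\{\mathbf x\ge0:A\mathbf x\le\one\}$, where $A\ge0$ has at most $k$ nonzero entries per column. For $0<\delta\le1/2$ put $T=10\delta^{-2}\log(k/\delta)$. Then $(1-\delta)^2\Lambda\subseteq\Lambda(4T\one)$. Hence at any fixed load below one, all mean delays can be bounded in terms of $k$ alone, by $(\log k)^{1+o(1)}$ as $k\to\infty$.
\end{corollary}

\begin{IEEEproof}
Let $\mathbf x\in(1-\delta)\Lambda$, and let $U_v$ be independent Poisson variables of mean $Tx_v$. Obtain $\mathbf U'$ from $\mathbf U$ by setting to zero every link that appears in a row $l$ with $(A\mathbf U)_l>T$. Then $\mathbf U'/T\in\Lambda$, and we draw $\sigma$ with these conditional rates.

The entries of $A$ are at most one, because singletons are feasible. Bernstein's inequality gives $\Pr((A\mathbf U)_l>T-1)\le e^{-\delta^2T/10}=\delta/k$. Size-biasing a Poisson variable adds one to it, so $E[U'_v]\ge(1-\delta)Tx_v$. Also, for $v\in S$,
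\[
\Pr(S\subseteq\sigma)\le E\Big[\frac{U_v}T\prod_{u\in S\setminus v}U_u\Big]=x_v\prod_{u\in S\setminus v}Tx_u .
\]
Thinning $\sigma$ to the rates $(1-\delta)\mathbf x$ gives a $4T\one$-spread schedule. Apply Theorem~\ref{thm:upper}.
\end{IEEEproof}

\section{Conclusion}\label{sec:conc}

For single-hop networks with independent Poisson traffic, the means of random schedules determine the throughput, and their joint activation probabilities determine the delay. The second statement holds link by link, up to a margin $\epsilon$ in the load and a factor polynomial in $1/\epsilon$ and in the logarithm of the delay. We do not know whether the logarithmic factor is needed, and our dependence on $\epsilon$ is too weak to give sharp heavy-traffic results. It also remains to find the networks in which these delays can be reached by a distributed algorithm as simple as CSMA.

\appendix

\subsection{Proof of Lemma~\ref{lem:cover}}

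The counting step below is the minimal-fragment argument of Park and Pham \cite{PP}, in the form with ordered prefixes due to Bednorz, Martynek and Meller \cite{BMM}. We turn it into a coupling that keeps the law of $\sigma$.

Fix an order on $V$, and let $I_j$ denote the first $j$ elements of a set $I$. Define
\[
j(I,W)=\max\{0\le j\le|I|:\ |I_j\setminus W|\ge\eta j\},
\]
and let $F(I,W)=I_{j(I,W)}\setminus W$. Say that $W$ \emph{covers} $I$ if $j(I,W)=0$. Given a family $\mathcal H$, call $W$ \emph{good} if it covers a member of $\mathcal H$, and \emph{bad} otherwise.

Let $W$ be bad and $I\in\mathcal H$. Among the $I'\in\mathcal H$ with $F(I',W)\subseteq I$, choose one that minimizes the pair $(j,t)=(j(I',W),|F(I',W)|)$ lexicographically. Put $S=F(I',W)$ and call $(W,S,j)$ a \emph{witness}. We have $1\le t\le j\le t/\eta$. The set $Z=W\cup S$ covers $I'$, so it is good.

Fix $(Z,j,t)$ and one witness $(\hat W,\hat S,j)$ with these data, with chosen set $\hat I$. We claim that every witness $(W,S,j)$ with the same data has $S\subseteq\hat I_j$. For $i>j$,
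\[
|\hat I_i\setminus W|\le|\hat I_i\setminus Z|+t=|\hat I_i\setminus\hat W|<\eta i .
\]
So $j(\hat I,W)\le j$. Since $\hat I_j\subseteq Z$, it follows that $F(\hat I,W)\subseteq S$. Thus $\hat I$ was a candidate in the choice that produced $S$. Minimality forces $j(\hat I,W)=j$ and $F(\hat I,W)=S$, which proves the claim. There are therefore at most $\binom jt$ witnesses with given $(Z,j,t)$.

For a bad $W$, every member of $\mathcal H$ contains the set $S$ of some witness $(W,S,j)$. Also $P_q(W)q^S\le P_q(Z)$. Hence
\begin{align*}
\Pr(\sigma\in\mathcal H)P_q(\text{bad})&\le P_q(\text{good})\sum_{t\ge1}C^{-t}\sum_{j\le t/\eta}\binom jt\\
&\le P_q(\text{good})\sum_{t\ge1}\Big(\frac{2e}{C\eta^2}\Big)^t\\
&\le\eta P_q(\text{good}).
\end{align*}
This implies $P_q(\text{good})\ge(1-\eta)\Pr(\sigma\in\mathcal H)$ for every $\mathcal H$. By the weighted form of Hall's theorem, there is a coupling with $\Pr(W\text{ covers }\sigma\mid\sigma)\ge1-\eta$.

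Now take weights $w_v\ge0$ and order $V$ by decreasing weight. If $W$ covers $I$, summation by parts shows that $I\setminus W$ has at most a fraction $\eta$ of the weight of $I$. So some coupling satisfies
\[
\sum_vw_v\Pr(v\in\sigma\cap W)\ge(1-\eta)^2\sum_vw_v\Pr(v\in\sigma).
\]
The couplings form a compact convex set. By the minimax theorem, one coupling satisfies this inequality for all weights simultaneously. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:noise}}

We use the level-$d$ inequality of Keller, Lifshitz and Marcus \cite[Theorem 1.5]{KLM}. It provides an absolute constant $c_1$ with the following property. Let $F$ be a $\{0,1\}$-valued function of finitely many independent, identically distributed, finite-valued coordinates, and let $a=E[F]$. Let $r>1$ and $1\le d\le\frac14\log(1/a)$. Suppose that fixing any $k\le d$ coordinates leaves a conditional mean of at most $r^ka$. Then
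\[
\|F^{=d}\|^2\le a^2\big(c_1r^2\log(1/a)/d\big)^d .
\]
Coordinates with different laws are also allowed, since each can be realized as a function on one common finite space.

Let $\alpha=E[f]\le\beta$. The sum in the lemma is at most $\|f\|^2\le\alpha$, so we may assume that $\alpha>0$ and $\beta<1/3$. Take $N=\lceil\beta/\alpha\rceil$ independent copies of $W$ and put
\[
F=1-\prod_{l=1}^N\big(1-f(W^{(l)})\big).
\]
Then $\beta/2\le E[F]\le2\beta$. Since $F\le\sum_lf(W^{(l)})$, fixing $k\ge1$ coordinates leaves a mean of at most $(2+4^k)\beta\le12^kE[F]$. The components of $F$ that lie within a single copy give, for $d\ge1$,
\[
\|F^{=d}\|^2\ge N(1-\alpha)^{2(N-1)}\|f^{=d}\|^2\ge\frac{\beta}{4\alpha}\|f^{=d}\|^2 .
\]

Let $1\le d\le d_0=\frac14\log\frac1{3\beta}$. To make $F$ Boolean, add $d+1$ independent uniform coordinates in $\mathbb Z_m$, and let $U\in\{0,\dots,m-1\}$ be their sum. Given any $d$ or fewer coordinates, the indicator of $U<mF$ has the same conditional mean as $\lceil mF\rceil/m$. The two functions thus have the same level-$d$ part. For large $m$, the indicator has mean in $[\beta/2,3\beta]$ and satisfies the hypothesis above with $r=13$. Letting $m\to\infty$ gives
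\[
\|f^{=d}\|^2\le36\,\alpha\beta\,\big(169\,c_1\log(2/\beta)\big)^d .
\]
Choose $c_0\ge338c_1$ so large that $M\ge e^4$. Level $0$ contributes $\alpha^2\le\alpha\beta$ to the sum. The levels from $1$ to $d_0$ contribute at most $36\alpha\beta$. The higher levels contribute at most $M^{-d_0}\alpha\le3\alpha\beta$. \hfill$\blacksquare$

\end{document}
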